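# The Value of Adaptive Pruning: Sharp bounds on communication savings in consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive pruning methods inspect the disagreement across the edges of a network and communicate only along the edges that appear most useful. We determine how much this inspection can save. Consider $n$ nodes holding vectors in $\mathbb R^d$, and let $\Lambda=2+(\log n)/d$. We compare the communication volume that the best adaptive rule needs to halve the consensus error on its worst input with the volume needed by the best schedule that never sees the data. With arbitrary doubly stochastic weights, the largest ratio over all networks is $\Theta(\sqrt\Lambda)$. The upper bound is met by one deterministic periodic schedule, computed from the graph alone. With Metropolis–Hastings weights on the pruned graphs, the largest ratio is $\Theta(\Lambda/\log\Lambda)$. Both results hold for all $n$ and $d$. In particular, once $d\ge\log n$, adaptivity saves only a constant factor, on every network.

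## 1 Introduction

Averaging over a pruned network takes the form

$$x^{(t)}=Q_t\,x^{(t-1)},\qquad x^{(0)}\in\mathbb R^{n\times d},\tag{1}$$

where row $i$ of $x^{(t)}$ is the estimate of node $i$, and $Q_t$ is a doubly stochastic matrix supported on a subgraph of a connected graph $\mathcal G$. The cost of a run is its *volume*, the number of vectors transmitted.

In the Adaptive Consensus (AC) algorithm of Shah, Berahas and Bollapragada [17], the nodes periodically measure their disagreements, preferentially discard edges with small disagreement, and reweight the remaining edges. The motivation is that some edges matter far more than others, and that their importance changes with the state. The experiments in [17] show substantial savings over the unpruned network.

Such savings have two possible sources. One is the use of a good sparse schedule, which could be prepared in advance. The other is feedback from the data. The convergence proofs in [17] do not separate the two. They bound the operator norm of the realized matrix product, and a product with such a bound serves every input equally well. We therefore ask:

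*How much volume can be saved by looking at the disagreements, compared with the best schedule that does not look?*

### 1.1 Contributions

Let $A_d(\mathcal G)$ and $B(\mathcal G)$ be the optimal worst-case volumes for halving the error, with and without access to the state. Let $\Lambda:=2+(\log n)/d$. The maxima below are over connected graphs on $n$ nodes.

- For arbitrary doubly stochastic weights, we prove
$$\max_{\mathcal G}\ B(\mathcal G)/A_d(\mathcal G)=\Theta\big(\sqrt\Lambda\big)$$
(Theorems 3.4 and 5.1). The adaptive rule may be centralized, may plan ahead, and may inspect all estimates for free. The competing schedule is deterministic and does not depend on $d$.

- For Metropolis–Hastings weights, which AC uses, we prove
$$\max_{\mathcal G}\ B(\mathcal G)/A_d(\mathcal G)=\Theta\big(\Lambda/\log\Lambda\big)$$
(Theorems 4.1 and 5.2). The upper bound holds for any doubly stochastic weight rule and any cycle length. It also holds when rounds are counted instead of vectors.

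- With arbitrary weights, the saving is $O(\log^2 n)$ at every accuracy, including exact consensus (Corollary 3.5).

### 1.2 Literature Review

State-dependent averaging appears in load balancing [15], greedy gossip [21] and maximal-dissent methods [22]. These works analyze particular rules. State-independent weights and activation rates are optimized by semidefinite programming in [7, 20]. We are not aware of an earlier determination of the gap between the optima of the two classes.

Our tools come from graph partitioning. The cut-matching game of Khandekar, Rao and Vazirani [10] turns responses to random projections into a matrix that mixes all vectors. That argument, combined with the $d$-dimensional projection estimate used in [8], would give an $O(\Lambda)$ bound here. This is not sharp in either model.

For $d=1$, the geometric facts behind our sharp bounds are known.

- For Theorem 3.4, the relevant fact is the structure theorem of Arora, Rao and Vazirani [2]. A version for graph distances, with a vertex expansion parameter, is given in [1]. Our use of expected Gaussian maxima as a potential follows the exposition of Barak and Steurer [3].
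- For Theorem 4.1, it is the recent $\log n/\log\log n$ bound of Spalding-Jamieson [19], which is the closest earlier result. The case $d=1$ of that theorem is essentially contained in [19], which also treats norms and directions separately, as we do in Lemma 2.3. Matching Euclidean examples appear in [13, 18].

We obtain the sharp dependence on $d$ in both settings from a single lemma, based on Gordon's form of Dvoretzky's theorem [9]. We also convert the resulting matrices into schedules in which every transmission is charged in full, however small its weight, and we construct networks that attain the bounds.

### 1.3 Organization

Section 2 sets up the model and proves the main geometric lemma. Section 3 treats arbitrary weights, and Section 4 treats prescribed weights. Section 5 constructs the extremal networks, and Section 6 concludes.

### 1.4 Notation

Throughout, $n\ge2$, logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $J:=\frac1n\mathbf 1\mathbf 1^T$. An array $x$ has rows $x_i$ and mean row $\bar x$. It is *centered* if $\bar x=0$. For a doubly stochastic $W$ and a pseudometric $\rho$ on $[n]$, set

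$$\operatorname{Var}(x):=\frac1n\sum_i\|x_i-\bar x\|^2,\qquad D_W(x):=\frac1n\sum_{i,j}W_{ij}\|x_i-x_j\|^2,\qquad \ell(W):=\frac1n\sum_{i,j}W_{ij}\rho(i,j).$$

The function $\sqrt{D_W}$ is a seminorm, and $D_W(x)\le4\|x\|^2/n$. Unless stated otherwise, $\rho$ is the shortest-path metric of $\mathcal G$.

For a finite set $T$ of vectors, let $h_T(g):=\max_{v\in T}\langle g,v\rangle$. The *Gaussian width* of $T$ is $w(T):=\mathbb E\,h_T(g)$, where $g$ is standard Gaussian. We use two standard bounds [5]:

- $w(T)\le\max_{v\in T}\|v\|\sqrt{2\log|T|}$;
- Dudley's inequality, $w(T)\le C\int_0^\infty\sqrt{\log \operatorname{cov}(T,\epsilon)}\,d\epsilon$, where $\operatorname{cov}$ is the covering number.

## 2 Adaptive and Oblivious Schedules

### 2.1 Network Model

Let $\mathcal G$ be a connected undirected graph on $[n]$. Let $\mathcal Q$ be a class of doubly stochastic matrices whose off-diagonal entries vanish outside the edges of $\mathcal G$. Two classes are of main interest.

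- The class $\mathrm{ds}$ contains all such matrices.
- The class $\mathrm{mh}$ contains the Metropolis–Hastings matrices of the spanning subgraphs $H$ of $\mathcal G$. An edge $ij$ of $H$ has weight $1/(1+\max\{\deg_Hi,\deg_Hj\})$, and the remaining mass is on the diagonal.

A *schedule* is a finite sequence $Q_1,\dots,Q_T\in\mathcal Q$, with product $P=Q_T\cdots Q_1$. Its volume is the total number of nonzero off-diagonal entries of the $Q_t$. It *halves* $x$ if $\operatorname{Var}(Px)\le\frac14\operatorname{Var}(x)$.

**Definition 2.1.** The *adaptive volume* $A_d^{\mathcal Q}(\mathcal G)$ is the least $V$ such that every $x\in\mathbb R^{n\times d}$ is halved by some schedule of volume at most $V$. The *oblivious volume* $B^{\mathcal Q}(\mathcal G)$ is the least $V$ such that one distribution over schedules of volume at most $V$ satisfies $\mathbb E\operatorname{Var}(Px)\le\frac14\operatorname{Var}(x)$ for all $x\in\mathbb R^n$.

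Any pruning rule of the form (1) needs volume at least $A_d^{\mathcal Q}$ on some input. Applying the oblivious guarantee column by column shows that

$$A_d^{\mathcal Q}\le B^{\mathcal Q}\quad\text{for every }d.\tag{2}$$

**Definition 2.2.** A family $\mathcal W$ of symmetric doubly stochastic matrices is *$d$-separating* if for every $x\in\mathbb R^{n\times d}$ some $W\in\mathcal W$ has $D_W(x)\ge\operatorname{Var}(x)$. These matrices need not be supported on $\mathcal G$.

A $d$-separating family is also $1$-separating, by padding with zeros. For doubly stochastic $P$ we have

$$D_{P^TP}(x)=2\big(\operatorname{Var}(x)-\operatorname{Var}(Px)\big).$$

Hence, if every $x\in\mathbb R^{n\times d}$ is halved by a member of a set $\mathcal P$, then $\{P^TP:P\in\mathcal P\}$ is $d$-separating.

The triangle inequality gives $\ell(QQ')\le\ell(Q)+\ell(Q')$. Moreover, $n\ell(Q_t)$ is at most the volume of $Q_t$. Consequently,

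$$\mathcal W_0:=\{W\text{ symmetric doubly stochastic}:\ \ell(W)\le2A_d^{\mathrm{ds}}/n\}\ \text{ is }d\text{-separating}.\tag{3}$$

### 2.2 Growth of Gaussian Widths

We first show that if no mixture of a separating family has a large spectral gap, then the obstruction is a configuration of unit vectors.

**Lemma 2.3.** *Let $\mathcal W$ be $d$-separating. Define $\xi=\xi(\mathcal W)\ge0$ by*

$$\xi^2:=\min_X\sup_{W\in\mathcal W}D_W(X),$$

*where $X\in\mathbb R^{n\times n}$ ranges over centered arrays with $\operatorname{Var}(X)=1$. Then $\xi>0$, and:*

*(i) some convex combination $\bar W$ of members of $\mathcal W$ satisfies $I-\bar W\succeq\frac{\xi^2}4(I-J)$;*

*(ii) if $\xi\le\frac12$, there are unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with $\|\bar u\|^2\le\frac12$ and $D_W(u)\le16\xi^2$ for all $W\in\mathcal W$.*

*Proof.* The minimum is attained, since $\sup_W\sqrt{D_W}$ is a seminorm. It is positive because the separation property applies to a nonconstant column of $X$.

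The matrix $Y=XX^T/n$ ranges over the compact convex set $\{Y\succeq0:\ Y\mathbf 1=0,\ \operatorname{tr}Y=1\}$, and $D_W(X)=2\langle I-W,Y\rangle$. By the minimax theorem, some $W$ in the closed convex hull of $\mathcal W$ satisfies $I-W\succeq\frac{\xi^2}2(I-J)$. Approximating this $W$ gives (i).

For (ii), let $X$ be a minimizer and write $X_i=f_iu_i$, with $f_i=\|X_i\|$ and $\|u_i\|=1$. Since $|f_i-f_j|\le\|X_i-X_j\|$, separation gives $1-\bar f^2=\operatorname{Var}(f)\le\xi^2$. Therefore

$$\tfrac1n\|X-u\|^2=2(1-\bar f)\le2(1-\bar f^2)\le2\xi^2 .$$

It follows that $\|\bar u\|^2\le2\xi^2\le\frac12$ and $\sqrt{D_W(u)}\le\xi+2\sqrt2\,\xi\le4\xi$. ∎

The next lemma is due to Gordon [9].

**Lemma 2.4.** *Let $T\subset\mathbb R^n$ be a finite set of vectors of norm at most $r$, and let $\Gamma\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. With $\theta$ ranging over the unit vectors of $\mathbb R^d$,*

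$$w(T)-r\sqrt d\le\mathbb E\min_\theta h_T(\Gamma\theta)\le\mathbb E\max_\theta h_T(\Gamma\theta)\le w(T)+r\sqrt d .$$

For the rest of the paper, fix

$$r:=\tfrac1{320},\qquad\eta:=\tfrac1{12800},\qquad\gamma:=\tfrac{r^2\eta}{64}.$$

We now come to the main lemma. A separating family moves a typical projected point by about $\sqrt d$, but in a direction that we cannot choose. Lemma 2.4 says that a projected neighborhood extends almost equally far in all directions. The displacements can therefore be added, whatever their directions.

**Lemma 2.5.** *Let $\rho$ be a pseudometric on $[n]$, let $\delta>0$ and $R\ge0$, and put $s:=6400\delta$. Suppose that:*

*(i) some $d$-separating family has $\ell(W)\le\delta$ for all its members;*

*(ii) $u_1,\dots,u_n\in\mathbb R^n$ are unit vectors with $\|\bar u\|^2\le\frac12$;*

*(iii) $S\subset[n]$ has $|S|\ge(1-\eta)n$, and $\|u_i-u_j\|\le r$ whenever $i,j\in S$ and $\rho(i,j)\le R$.*

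*Let $T_i(t):=\{u_j-u_i:\ j\in S,\ \rho(i,j)\le t\}$. Then some $i\in S$ satisfies*

$$w(T_i(R))\ge2r\sqrt d\,\lfloor R/s\rfloor .$$

*Proof.* Let $x_i=\Gamma^Tu_i$, with $\Gamma$ as in Lemma 2.4. Then

$$\mathbb E\operatorname{Var}(x)=d(1-\|\bar u\|^2)\ge d/2,\qquad \mathbb E\|x_i\|^4\le3d^2 .$$

Fix an outcome of $\Gamma$, and choose $W$ in the family with $D_W(x)\ge\operatorname{Var}(x)$. Call $(i,j)$ *good* if $i,j\in S$ and $\rho(i,j)\le s$. Under the probability weights $W_{ij}/n$, the other pairs have total mass at most $2\eta+\delta/s=1/3200$.

Put $z_{ij}=\|x_i-x_j\|$, $\lambda=20\sqrt d$ and $F=\frac1n\sum_{\text{good}}W_{ij}z_{ij}$. Use $z^2\le\lambda z+z^4/\lambda^2$ on good pairs and $z^2\le\lambda^2+z^4/\lambda^2$ on the others. Since $z_{ij}^4\le8\|x_i\|^4+8\|x_j\|^4$, we obtain

$$F\ge F_0:=\frac1\lambda\Big(\operatorname{Var}(x)-\frac d8-\frac{16}{\lambda^2n}\sum_i\|x_i\|^4\Big),\qquad \mathbb EF_0\ge\frac{d/4}{20\sqrt d}=4r\sqrt d .\tag{4}$$

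Let $M_i(t)$ and $m_i(t)$ be the maximum and minimum of $h_{T_i(t)}(\Gamma\theta)$ over unit vectors $\theta$. For a good pair, $T_i(t+s)\supset(u_j-u_i)+T_j(t)$. Choosing $\theta$ with $\langle\theta,x_j-x_i\rangle=z_{ij}$ gives

$$M_i(t+s)\ge z_{ij}+m_j(t).\tag{5}$$

Define $W'$ on $S\times S$ by keeping the good off-diagonal entries of $W$ and placing the rest of each row on the diagonal. This matrix is symmetric, hence doubly stochastic, and it is supported on good pairs. Summing (5) with weights $W'_{ij}/n$ yields

$$\frac1n\sum_{i\in S}\big(M_i(t+s)-m_i(t)\big)\ge F\ge F_0 .$$

The two outer expressions do not depend on the choice of $W$, so we may take expectations. Let $\Phi(t)=\frac1n\sum_{i\in S}w(T_i(t))$. If $t+s\le R$, then by (iii) Lemma 2.4 applies to all the sets involved. With (4), it gives

$$\Phi(t+s)-\Phi(t)\ge4r\sqrt d-2r\sqrt d=2r\sqrt d .$$

Since $\Phi$ is nonnegative and nondecreasing, $\max_{i\in S} w(T_i(R))\ge\Phi(R)\ge2r\sqrt d\lfloor R/s\rfloor$. ∎

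## 3 Arbitrary Doubly Stochastic Weights

### 3.1 Oblivious Protocol

A *pair update* on $\{i,j\}$ with weight $\lambda\in[0,1]$ replaces $(x_i,x_j)$ by $(x_i-\lambda g,\ x_j+\lambda g)$, where $g=x_i-x_j$. The two nodes need not be adjacent. We exchange estimates along a shortest path until $x_i$ sits next to $j$, update across the last edge, and undo the exchanges. This uses symmetric single-edge matrices of total volume at most $4\rho(i,j)$.

A *sweep* of a list of weighted pairs performs their updates in order. The *length* of the list is the sum of $\rho(i,j)$ over its pairs, without weights. The volume of a sweep is at most four times this length.

**Algorithm 1** (OBLIVIOUS CONSENSUS). *Input:* the graph $\mathcal G$.

1. Find a symmetric doubly stochastic $W$ that minimizes $\ell(W)$ subject to $I-W\succeq\gamma(I-J)$. Set $R_*=\ell(W)$ and $m=\lceil16/\gamma\rceil$.
2. Call a pair *short* if $\rho(i,j)\le4mR_*/\gamma$, and *long* otherwise. Let $L$ be the Laplacian of the short pairs with weights $W_{ij}$. Select and reweight at most $4n$ short pairs so that their Laplacian $L'$ satisfies $L\preceq L'\preceq9L$.
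3. Let $z_i$ be the total $W$-weight of the long pairs at $i$, and let $Z=\{i:z_i>\gamma/4\}$. Choose pairwise disjoint sets $Z_1,\dots,Z_m$ of size $|Z|$, and bijections $\pi_a:Z\to Z_a$ of minimum total length.
4. Form a list from the pairs of Step 2 and the pairs $\{i,\pi_a(i)\}$ with $\pi_a(i)\ne i$, giving the latter weight $4/m$. Divide all weights by $28$.
5. Sweep this list repeatedly.

Step 1 is a semidefinite program, and $J$ is feasible for it. Step 2 is possible for every weighted graph, by the theorem of Batson, Spielman and Srivastava [4]. Sparsification alone would not suffice, because it may retain very long pairs of tiny weight. Step 3 replaces the long pairs. It is well defined because $\sum_iz_i\le n\gamma/(4m)$ by Markov's inequality, so that $|Z|\le n/m$.

### 3.2 Convergence Analysis

We first bound the progress made by a sweep.

**Lemma 3.1.** *Suppose the weights $\lambda_e$ of a list sum to at most $\frac12$ at every node. Then the product $P$ of a sweep satisfies, for every array $x$,*

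$$\|x\|^2-\|Px\|^2\ge\frac15\sum_{e=\{i,j\}}\lambda_e\|x_i-x_j\|^2 .$$

*Proof.* Let $g_e$ be the difference across $e$ when $e$ is updated. The update lowers the squared norm by $2\lambda_e(1-\lambda_e)\|g_e\|^2$. So the left side is at least $\Delta:=\sum_e\lambda_e\|g_e\|^2$.

The estimate of node $i$ never moves more than $b_i:=\sum_{e\ni i}\lambda_e\|g_e\|$ from its initial value. Cauchy–Schwarz gives $b_i^2\le\frac12\sum_{e\ni i}\lambda_e\|g_e\|^2$, so $\sum_ib_i^2\le\Delta$. Since $\|x_i-x_j\|^2\le3(\|g_e\|^2+b_i^2+b_j^2)$, the sum on the right is at most $3\Delta+\frac32\Delta$. ∎

We use the following observation twice. Let $f:[n]\to\mathbb R$ be $1$-Lipschitz with median zero, and set $y_i=\operatorname{sign}(f_i)\sqrt{|f_i|}$. Then $(y_i-y_j)^2\le2|f_i-f_j|$. Also $\bar y^2\le\operatorname{Var}(y)$, because zero is a median of $y$. Hence

$$\frac1n\sum_i|f_i|\le2\operatorname{Var}(y),\qquad D_W(y)\le2\ell(W)\ \text{ for every doubly stochastic }W.\tag{6}$$

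**Lemma 3.2.** *One sweep of Algorithm 1 has volume at most $CnR_*$ and satisfies $\operatorname{Var}(Px)\le(1-\gamma/560)\operatorname{Var}(x)$ for all $x$.*

*Proof.* By Kantorovich duality, the length of $\pi_a$ equals $\sum_Zf_i-\sum_{Z_a}f_i$ for some $1$-Lipschitz $f$, which we may shift to have median zero. The matrix of Step 1 satisfies $D_W(y)\ge2\gamma\operatorname{Var}(y)$. By (6), the length of $\pi_a$ is therefore at most $\sum_i|f_i|\le2nR_*/\gamma$. The whole list has length at most

$$4n\cdot\frac{4mR_*}{\gamma}+m\cdot\frac{2nR_*}{\gamma}\le CnR_* .$$

For the contraction, it suffices to consider a centered $x\in\mathbb R^n$. Summing over unordered pairs,

$$\sum_{\text{long}}W_{ij}(x_i-x_j)^2\le2\sum_iz_ix_i^2\le\frac\gamma2\|x\|^2+2\sum_{i\in Z}x_i^2 .$$

Since the sets $Z_a$ are disjoint,

$$2\sum_{i\in Z}x_i^2\le\frac4m\sum_{a=1}^m\sum_{i\in Z}(x_i-x_{\pi_a(i)})^2+\frac4m\|x\|^2 .$$

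Combining these bounds with $x^T(I-W)x\ge\gamma\|x\|^2$ and $4/m\le\gamma/4$ gives

$$x^TL'x+\frac4m\sum_{a=1}^m\sum_{i\in Z}(x_i-x_{\pi_a(i)})^2\ge\frac\gamma4\|x\|^2 .$$

Before rescaling, the total weight at any node is at most $9+4+4/m\le14$. After division by $28$, Lemma 3.1 applies and gives the claim. ∎

It remains to compare $R_*$ with the adaptive volume.

**Lemma 3.3.** *For every $d\ge1$, we have $nR_*\le C\sqrt\Lambda\,A_d^{\mathrm{ds}}(\mathcal G)$.*

*Proof.* Set

$$\delta=2A_d^{\mathrm{ds}}/n,\qquad s=6400\delta,\qquad K=\Big\lfloor\sqrt{(\log n)/(2d)}\Big\rfloor+1,\qquad R=Ks.$$

Let $\mathcal W$ consist of all symmetric doubly stochastic matrices with $\ell(W)\le R$. This family is convex and contains the separating family $\mathcal W_0$ of (3). We claim that $16\,\xi(\mathcal W)^2\ge r^2\eta$. Given the claim, Lemma 2.3(i) yields $R_*\le R$, as required.

Suppose the claim fails. Lemma 2.3(ii) then provides unit vectors with $\|\bar u\|^2\le\frac12$ and $D_W(u)<r^2\eta$ for all $W\in\mathcal W$. Take a maximal collection of disjoint pairs satisfying $\rho(i,j)\le R$ and $\|u_i-u_j\|>r$. The permutation matrix that exchanges these pairs lies in $\mathcal W$, so the pairs cover fewer than $\eta n$ nodes.

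By maximality, the set $S$ of uncovered nodes satisfies condition (iii) of Lemma 2.5. Applying that lemma with the family $\mathcal W_0$, we find $i\in S$ with

$$2r\sqrt d\,K\le w(T_i(R))\le r\sqrt{2\log n}.$$

This contradicts the choice of $K$. ∎

**Theorem 3.4.** *For every connected graph $\mathcal G$, an absolute constant number of sweeps of Algorithm 1 halves every input. For every $d\ge1$, their total volume is at most $C\sqrt\Lambda\,A_d^{\mathrm{ds}}(\mathcal G)$. In particular,*

$$B^{\mathrm{ds}}(\mathcal G)\le C\sqrt{2+\frac{\log n}d}\;A_d^{\mathrm{ds}}(\mathcal G).$$

*Proof.* Use $\lceil(560\log4)/\gamma\rceil$ sweeps, and combine Lemmas 3.2 and 3.3. ∎

An adaptive rule that guarantees relative error $\epsilon\le\frac12$ also needs volume at least $A_d^{\mathrm{ds}}$. The next result therefore limits the saving at every accuracy.

**Corollary 3.5.** *For every $\epsilon\in[0,\frac12]$, some fixed schedule satisfies $\operatorname{Var}(Px)\le\epsilon^2\operatorname{Var}(x)$ for all $x$ and has volume at most*

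$$C\min\big\{\sqrt\Lambda\,\log(1/\epsilon),\ \log^2n\big\}\,A_d^{\mathrm{ds}}(\mathcal G).$$

*Proof.* The first bound follows by repeating the schedule of Theorem 3.4.

For the second, let $\bar\rho$ be the average distance between distinct nodes. Bourgain's theorem [6, 11] provides a random $1$-Lipschitz function $f$ with $\mathbb E|f_i-f_j|\ge c\rho(i,j)/\log n$ for all $i,j$. So some $1$-Lipschitz $f$ with median zero has $\frac1n\sum_i|f_i|\ge c\bar\rho/\log n$. By (3) and (6), $n\bar\rho\le CA_d^{\mathrm{ds}}\log n$.

For every $n$, the matrix $J$ is a product of $O(\log n)$ doubly stochastic matrices supported on matchings of the complete graph [16]. It is thus a product of $O(n\log n)$ pair updates. A uniformly random relabeling of the nodes leaves the product equal to $J$ and gives each pair expected length $\bar\rho$. Some relabeling therefore has volume at most $Cn\bar\rho\log n$. ∎

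**Remark 3.6.**

- Taking $d=n$ in Theorem 3.4 and using (2) shows that Algorithm 1 is within a constant factor of the best randomized oblivious schedule, on every graph.
- Some dependence on $\epsilon$ is necessary. On the complete graph with $d=1$, each adaptive pair update can set one more node to the mean, so volume $2n$ gives exact consensus. In contrast, a schedule with product $J$ has volume at least $n\log n$. Indeed, each $Q_t$ raises the total entropy of the rows of the running product by at most its volume.

## 4 Prescribed Weights

Algorithm 1 exchanges estimates, which Metropolis–Hastings weights cannot do. The next theorem uses only products that the adaptive rule itself can generate.

**Theorem 4.1.** *Let $\mathcal P$ be any set of doubly stochastic matrices such that every $x\in\mathbb R^{n\times d}$ is halved by a member of $\mathcal P$. Then some finitely supported distribution on $\mathcal P$ satisfies*

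$$\mathbb E\operatorname{Var}(Px)\le\Big(1-c\,\frac{\log\Lambda}\Lambda\Big)\operatorname{Var}(x)\qquad\text{for all }x.$$

*Consequently, $B^{\mathcal Q}(\mathcal G)\le C\frac{\Lambda}{\log\Lambda}A_d^{\mathcal Q}(\mathcal G)$ for every graph $\mathcal G$ and every class $\mathcal Q$.*

*Proof.* Let $\mathcal W=\{P^TP:P\in\mathcal P\}$ and $\xi=\xi(\mathcal W)$. By Lemma 2.3(i), it suffices to prove $\xi^2\ge c(\log\Lambda)/\Lambda$. The second statement then follows by concatenating $O(\Lambda/\log\Lambda)$ independent samples.

Put $\delta=4\xi$, $s=6400\delta$ and $y=r/s$. We must show that $y^2\le C\Lambda/\log\Lambda$, so we may assume $y\ge1$. Then $\xi\le\frac12$. Take the unit vectors of Lemma 2.3(ii) and use the pseudometric $\rho(i,j)=\|u_i-u_j\|$. By Cauchy–Schwarz, $\ell(W)\le\delta$ for all $W\in\mathcal W$.

We first find a scale at which balls grow slowly. Let $N_j(t)$ be the number of nodes within distance $t$ of $j$, and define

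$$g_j(t)=\sum_{l\ge0}2^{-l}\log\frac{N_j(4t)}{N_j(2^{-l}t)} .$$

Let $K=\lfloor\log_2y\rfloor+1$. The scales $t_k=2^{-k}r$, for $0\le k<K$, lie in $[s,r]$. Since $N_j$ is nondecreasing and $1\le N_j\le n$, telescoping gives

$$\sum_{k<K}g_j(t_k)\le\sum_{l\ge0}2^{-l}(l+2)\log n=6\log n .$$

Put $b=6\log n/(\eta K)$. By averaging over $k$ and applying Markov's inequality, there is a scale $t=t_k$ for which $S:=\{j:g_j(t)\le b\}$ has at least $(1-\eta)n$ elements.

Next, we bound the widths at this scale. Fix $i\in S$ and $l\ge0$. Consider points $j\in S$ within distance $t$ of $i$ whose mutual distances exceed $2^{1-l}t$. Their balls of radius $2^{-l}t$ are disjoint and lie in the ball of radius $2t$ about $i$. Each contains at least

$$e^{-2^lb}N_j(4t)\ge e^{-2^lb}N_i(2t)$$

nodes, so there are at most $e^{2^lb}$ such points. Hence $\log\operatorname{cov}(T_i(t),2^{1-l}t)\le2^lb$, and Dudley's inequality gives

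$$w(T_i(t))\le C\sum_{l\ge0}2^{-l}t\sqrt{2^lb}\le Ct\sqrt b .$$

Since $t\le r$, Lemma 2.5 applies with $R=t$. It provides $i\in S$ with

$$w(T_i(t))\ge2r\sqrt d\lfloor t/s\rfloor\ge yt\sqrt d .$$

Comparing the two estimates yields $y^2K\le C(\log n)/d$, and so $y^2\log(2y)\le C\Lambda$. Either $y^2\le\sqrt\Lambda$, or $\log(2y)\ge\frac14\log\Lambda$. In both cases, $y^2\le C\Lambda/\log\Lambda$. ∎

**Remark 4.2.** Fix any thresholds, softmax parameter and cycle length for AC. Let $\mathcal P$ be the set of products it can generate within a given budget of rounds or vectors. If this budget suffices to halve every input, Theorem 4.1 provides a fixed library of recorded runs. Replaying randomly drawn recordings halves every input in mean square, within $O(\Lambda/\log\Lambda)$ times the budget, and no disagreement is ever measured. The theorem needs no joint connectivity assumption.

## 5 Extremal Networks

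We now show that both upper bounds are attained, up to constants, for all $n$ and $d$.

### 5.1 Arbitrary Weights

Let $k=\lfloor\log_2n\rfloor$. Let $\mathcal G_n$ be the hypercube $\{0,1\}^k$ with $n-2^k$ pendant nodes attached to distinct vertices.

**Theorem 5.1.** *For all $n\ge2$ and $d\ge1$,*

$$B^{\mathrm{ds}}(\mathcal G_n)\ge nk/16,\qquad A_d^{\mathrm{ds}}(\mathcal G_n)\le Cn\sqrt{kd}.$$

*Hence $B^{\mathrm{ds}}(\mathcal G_n)\ge c\sqrt\Lambda\,A_d^{\mathrm{ds}}(\mathcal G_n)$.*

*Proof.* Let $X_i\in\{0,1\}^k$ be the label of node $i$, where a pendant node inherits the label of its neighbor. Then $\|X_i-X_j\|^2\le\rho(i,j)$ and $\operatorname{Var}(X)\ge k/8$. Applying (3) in dimension $k$ gives $k/8\le2A_k^{\mathrm{ds}}/n$. With (2), this proves the first bound.

For the second bound, we begin with a transport estimate of Marton's type [12]. Let $f$ be $1$-Lipschitz on $\mathcal G_n$, with mean zero on the cube, and let $\lambda>0$. By the bounded differences inequality [14], the mean of $e^{\lambda f}$ on the cube is at most $e^{\lambda^2k/8}$. Thus $\sum_ie^{\lambda f_i}\le2ne^{\lambda+\lambda^2k/8}$. Jensen's inequality and optimization over $\lambda$ show that the mean of $f$ on a nonempty set $S$ is at most $1+\sqrt{\frac k2\log(2n/|S|)}$.

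Apply the same estimate to $-f$ on all of $[n]$. By Kantorovich duality, the uniform distributions on $S$ and on $[n]$ have a coupling with expected distance at most

$$2+\sqrt{2k\log(2n/|S|)}.\tag{7}$$

Now let $x\in\mathbb R^{n\times d}$ be nonconstant. Center it and scale it so that $\operatorname{Var}(x)=4d$. Round each $x_i$ to a nearest point $q_i\in\mathbb Z^d$, and let $a$ be a uniformly random node. Then $\mathbb E\|q_a\|_1\le\frac52d$. Comparison with the distribution proportional to $e^{-\|q\|_1}$ bounds the entropy of $q_a$:

$$H(q_a)\le\mathbb E\|q_a\|_1+d\log\sum_{z\in\mathbb Z}e^{-|z|}\le\tfrac72d .$$

Apply (7) to each level set of $q$. This produces a second uniformly distributed node $b$, independent of $q_a$. By concavity,

$$\mathbb E\rho(a,b)\le2+\sqrt{2k(H(q_a)+\log2)}\le\ell_0:=5\sqrt{kd}.$$

Independence gives $\mathbb E\langle x_a,x_b\rangle=\mathbb E\langle x_a-q_a,x_b\rangle\le d$. Hence $\mathbb E\|x_a-x_b\|^2\ge\frac32\operatorname{Var}(x)$.

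By Birkhoff's theorem, $n$ times the law of $(a,b)$ is a mixture of permutation matrices $\Pi$. Under this mixture, the quantity

$$\frac{D_\Pi(x)}{\operatorname{Var}(x)}-\frac{\ell(\Pi)}{2\ell_0}$$

has mean at least $1$, and its first term never exceeds $4$. So some permutation $\pi$, with matrix $\Pi$, satisfies $D_\Pi(x)\ge\operatorname{Var}(x)$ and $\ell(\Pi)\le6\ell_0$.

Sweep the pairs $\{i,\pi(i)\}$ with $\pi(i)\ne i$, each with weight $\frac14$. By Lemma 3.1, this multiplies the variance by at most $19/20$, at volume at most $24n\ell_0$. Repeating the construction on the current state $28$ times halves $x$.

The final assertion follows from the two bounds and (2). ∎

### 5.2 Metropolis–Hastings Weights

**Theorem 5.2.** *For all $n\ge2$ and $d\ge1$, some connected graph $\mathcal G$ on $n$ nodes, of maximum degree at most three, satisfies*

$$B^{\mathrm{mh}}(\mathcal G)\ge c\,\frac\Lambda{\log\Lambda}\,A_d^{\mathrm{mh}}(\mathcal G).$$

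*Proof.* Let $m\ge2$ be the largest integer with $dm^2\log m\le\frac18\log n$. If there is none, then $\Lambda$ is bounded, and a path suffices by (2). Otherwise, maximality gives $m^2\ge c\Lambda/\log\Lambda$. Set

$$k=dm^2,\qquad N=m^k,\qquad h=\lceil2\log_2n\rceil .$$

Then $16\le N\le n^{1/8}$ and $h\le\sqrt n$.

*Construction.* For each grid point $a\in[m]^k$, take a binary tree filled level by level. Join every two trees $a,b$ by a path with $\lceil h\|a-b\|\rceil$ edges, using a fresh leaf at each end.

The paths have at most $N^2hm\sqrt k\le hN^4/m^2\le n/m^2$ interior nodes in total. Divide the remaining nodes as evenly as possible among the trees. Each tree then has between $n/(2N)$ and $2n/N$ nodes, at least $N$ leaves, and depth at most $h/2$. The roots of trees $a$ and $b$ are at distance at most $3h\|a-b\|$.

*Oblivious volume.* Map all of tree $a$ to the point $ha\in\mathbb R^k$, interpolate linearly along the paths, and subtract the mean. The resulting array $X$ changes by at most $1$ across each edge, and

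$$\|X\|^2\ge\frac n2\,h^2k\,\frac{m^2-1}{12}\ge\frac{nh^2km^2}{32}.$$

Every $Q\in\mathrm{mh}$ has diagonal entries at least $\frac14$. Its eigenvalues therefore lie in $[-\frac12,1]$, and $0\preceq I-Q\preceq2(I-Q^2)$. Each active edge has weight at most $\frac12$ and volume $2$. Suppose a schedule of volume $V$ halves $X$, with iterates $X^{(t)}$. Cauchy–Schwarz gives

$$
\begin{aligned}
\tfrac12\|X\|^2&\le\sum_t\langle X,(I-Q_t)X^{(t-1)}\rangle\\
&\le\Big(\sum_t\langle X,(I-Q_t)X\rangle\Big)^{1/2}\Big(2\sum_t\big(\|X^{(t-1)}\|^2-\|X^{(t)}\|^2\big)\Big)^{1/2}\\
&\le\sqrt{V/4}\,\sqrt2\,\|X\| .
\end{aligned}
$$

Thus $B^{\mathrm{mh}}\ge A_k^{\mathrm{mh}}\ge\frac12\|X\|^2\ge nh^2km^2/64$.

*Adaptive volume.* We claim that every $1$-Lipschitz $f:[n]\to\mathbb R^d$ satisfies

$$\operatorname{Var}(f)\le82h^2k.\tag{8}$$

Let $\phi(a)$ be the value of $f$ at the root of tree $a$. By Kirszbraun's theorem, $\phi$ extends to a $3h$-Lipschitz map from $\mathbb R^k$ to $\mathbb R^d$. Let $Y$ be uniform on $[\frac12,m+\frac12]^k$, and put $v=\mathbb E\phi(Y)$. This cube has Poincaré constant $m^2/\pi^2$, so

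$$\mathbb E\|\phi(Y)-v\|^2\le9h^2dm^2/\pi^2\le h^2k .$$

The grid point nearest to $Y$ is uniform on $[m]^k$ and lies within $\sqrt k/2$ of $Y$. Hence the root mean square of $\|\phi(a)-v\|$ over the grid is at most $\frac52h\sqrt k$. The tree nodes therefore contribute at most $2n(3h\sqrt k)^2=18nh^2k$ to $\sum_i\|f_i-v\|^2$.

Some root has $\|\phi(a)-v\|\le3h\sqrt k$, and every node is within distance $5hm\sqrt k$ of that root. So the path nodes contribute at most $(n/m^2)(8hm\sqrt k)^2=64nh^2k$. This proves (8).

Now let $\Delta$ be the largest disagreement across an edge in a state $x\in\mathbb R^{n\times d}$. By (8), $\operatorname{Var}(x)\le82h^2k\Delta^2$. Prune every edge except one that attains $\Delta$, as in the Global Max-Gossip rule of [22]. Its Metropolis–Hastings weight is $\frac12$. At volume $2$, the variance falls by

$$\frac{\Delta^2}{2n}\ge\frac{\operatorname{Var}(x)}{164\,nh^2k}.$$

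Repeating this step gives $A_d^{\mathrm{mh}}\le Cnh^2k$. Therefore $B^{\mathrm{mh}}/A_d^{\mathrm{mh}}\ge cm^2\ge c\Lambda/\log\Lambda$. ∎

## 6 Conclusion

We have determined, up to absolute constants, how much state feedback can reduce the worst-case volume needed to halve the consensus error. The factor is $\sqrt\Lambda$ for arbitrary doubly stochastic weights and $\Lambda/\log\Lambda$ for Metropolis–Hastings weights. Both are bounded when $d\ge\log n$, which is the usual situation in decentralized learning.

These results concern worst-case inputs on a known network, and we have not optimized the constants. Adaptive pruning can still help on structured inputs, or when the nodes do not know the topology.

Two questions remain. The first is the sharp dependence on the accuracy: for exact scalar consensus with arbitrary weights, our bounds place the largest saving between $c\log n$ and $C\log^2n$. The second is whether a local rule, such as the softmax rule of [17], can achieve the savings of Section 5.
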